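# Three Sampling Plans Achieve 1 − 1/e against a Single Sensor Failure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many sampling plans a randomized sensing schedule needs when the utility is monotone submodular and sensors are disabled by an adversary who knows the schedule but not the plan drawn. For one failure and a cardinality or cost constraint, we give a deterministic polynomial-time algorithm that uses at most three plans and obtains a fraction $1-1/e$ of the value of the best schedule of any size. In the worst case two plans are not enough, and any larger constant ratio is NP-hard to obtain. For $\tau$ failures and the same constraints, we obtain the ratio $1-1/e$ with $O(\tau\log 2\tau)$ plans in time $n^{O(\tau)}$ on $n$ sensors, and we show that $e\tau$ plans can be necessary.**

## I. Introduction

A sensor network saves energy by activating a small set of sensors, called a sampling plan, in each round. A fixed plan may depend heavily on a sensor that then fails. Drawing the plan at random from a schedule spreads this risk. Every plan in the schedule must be stored and coordinated, so short schedules are preferable.

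Limam and Naouach [1] model this problem as a zero-sum game. Consider $n$ sensors $V$, a utility $f$, plans of size at most $k$, and one failure. Their ORSg algorithm obtains $1-1/e$ times the value $\mathrm{OPT}$ of the game, less an error $\epsilon f(V)$. This error can exceed $\mathrm{OPT}$ when $k$ is much smaller than $n$. Kawase and Sumita [2] later obtained a multiplicative guarantee in a more general setting. In both results the bound on the number of plans grows with the network.

We show that three plans are enough. The table compares the results for one failure and a cardinality constraint. As in [1], the evaluation of a weighted marginal gain counts as one operation.

| | Guaranteed value | Plans | Time |
|---|---|---|---|
| [1] | $(1-1/e)\mathrm{OPT}-\epsilon f(V)$ | $O(\epsilon^{-2}\log n)$ | $O(kn\epsilon^{-2}\log n)$ |
| [2] | $(1-1/e-\epsilon)\mathrm{OPT}$ | $n$ | $\mathrm{poly}(n,1/\epsilon)$ |
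| Theorem 3 | $(1-1/e)\mathrm{OPT}$ | $3$ | $O(k^3n^4)$ |
| Theorem 4 | $(1-1/e-\epsilon)\mathrm{OPT}$ | $\lceil 2/\epsilon\rceil$, or $3$ if $k\ge 4/\epsilon$ | $O(kn\epsilon^{-2})+k\,\mathrm{poly}(1/\epsilon)$ |

Two facts lie behind the result. First, under one failure, restricting a schedule to $s$ plans costs exactly a factor $1-1/s$ in the worst case. Second, this loss need not be multiplied by the loss of the greedy algorithm. It can be confined to the contribution of a few valuable sensors, and these can be enumerated. The resulting ratio is the minimum of $1-1/s$ and $1-1/e$, so $s=3$ suffices.

Section II defines the game and determines the cost of small support. Section III gives the algorithm and the main theorem. Section IV treats several simultaneous failures. Section V discusses earlier work, and Section VI concludes.

## II. The robust sampling problem

Let $V$ be a set of $n$ sensors. Let $\mathcal P$ be a family of *plans*, closed under taking subsets, each of size at most $k\le n$. The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. The joint entropy of discrete readings, used in [1], is an example.

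We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $a^+=\max(a,0)$. We assume a value oracle for $f$ and unit-cost real arithmetic.

### A. Problem Modelling

Let $\mathcal F$ be a family of $m\ge2$ subsets of $V$, the *failure events*. A *strategy* is a distribution $x$ over plans. Its value and the value of the game are

$$\mathrm{val}(x)=\min_{Z\in\mathcal F}\sum_A x_A f(A-Z),\qquad \mathrm{OPT}=\max_x\mathrm{val}(x).$$

The worst-case scaled uncertainty minimized in [1] is $1-\mathrm{val}(x)/f(V)$. We assume $\mathrm{OPT}>0$, since otherwise every strategy is optimal.

In the *single-failure* game, $\mathcal F$ consists of all singletons. In the game with $\tau$ failures, it consists of all sets of size $\tau$, where $1\le\tau<n$.

For a distribution $q$ on $\mathcal F$, the function $g_q(A)=\sum_Z q_Zf(A-Z)$ is monotone and submodular. Averaging over an optimal strategy gives

$$\max_{A\in\mathcal P}g_q(A)\ge\mathrm{OPT}.\tag{1}$$

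If the events $Z_1,\dots,Z_m$ are pairwise disjoint, then

$$\sum_{j}\big(f(A)-f(A-Z_j)\big)\le f(A).\tag{2}$$

Indeed, by submodularity the $j$-th term is at most the loss from removing $Z_j$ after $Z_1,\dots,Z_{j-1}$, and these losses telescope. Disjoint events also model one node failure in a fixed multi-hop routing tree. By monotonicity, only the subtrees rooted at the children of the sink matter there.

### B. Strategies with Small Support

We split the utility of a plan into a safe part and an exposed part. A *profile* of a plan $A$ is a triple $(b,w,u)$, with $b\ge0$ and $u\in\mathbb R_{\ge0}^{\mathcal F}$, such that

$$\sum_Zu_Z\le w,\qquad b+w-u_Z\le f(A-Z)\quad\text{for all }Z\in\mathcal F.$$

Given plans with profiles $(b_i,w_i,u_i)$ and a distribution $x$ over them, define

$$U_\gamma(x)=\min_Z\sum_i x_i\big(b_i+\gamma(w_i-u_{iZ})\big).$$

This quantity is nondecreasing in $\gamma$, and $U_1(x)\le\mathrm{val}(x)$. The next lemma shows that shortening a schedule affects only the exposed part.

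**Lemma 1 (pruning).** *For every $x$ and every integer $s\ge2$, one can find in polynomial time a distribution $x'$ on at most $s$ of the same profiles with $U_1(x')\ge U_{1-1/s}(x)$.*

*Proof.* For $N\ge s$ let $\gamma_N=(1-1/s)/(1-1/N)$. These numbers decrease with $N$, exceed $1-1/s$, and satisfy $\gamma_s=1$. It therefore suffices to turn a distribution $x$ with support size $N>s$ into a distribution $x'$ with smaller support and $U_{\gamma_{N-1}}(x')\ge U_{\gamma_N}(x)$.

Consider the polyhedron of pairs $(y,t)$, where $y$ is a distribution on the support of $x$ and

$$t\le\sum_i y_i\big(b_i+\gamma_N(w_i-u_{iZ})\big)\quad\text{for all }Z.$$

Starting from $(x,U_{\gamma_N}(x))$, move to a vertex $(y,t)$ without decreasing $t$. This takes polynomial time by Gaussian elimination. If some $y_i$ is zero, take $x'=y$.

Otherwise at least $N$ event constraints are tight, because there are $N+1$ variables and one equation. Let a bar denote an average under $y$, and let $\lambda=\max_Z\bar u_Z$. Every tight event has $\bar u_Z=\lambda$. Hence

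$$N\lambda\le\bar w,\qquad t=\bar b+\gamma_N(\bar w-\lambda).$$

Let $y^{(i)}$ be $y$ with index $i$ deleted and the other weights renormalized. Since $u_i\ge0$,

$$(1-y_i)\,U_{\gamma_{N-1}}(y^{(i)})\ge\bar b-y_ib_i+\gamma_{N-1}(\bar w-y_iw_i-\lambda).$$

The right sides sum to $(N-1)\bar b+\gamma_{N-1}\big((N-1)\bar w-N\lambda\big)$. Moreover,

$$(N-1)\bar w-N\lambda=\frac{N(N-2)}{N-1}(\bar w-\lambda)+\frac{\bar w-N\lambda}{N-1},
\qquad \gamma_{N-1}\frac{N(N-2)}{(N-1)^2}=\gamma_N.$$

The sum is therefore at least $(N-1)t$. As $\sum_i(1-y_i)=N-1$, some $i$ satisfies $U_{\gamma_{N-1}}(y^{(i)})\ge t$. □

**Theorem 1.** *If the failure events are pairwise disjoint, then for every plan family and every $s\ge2$, some strategy with at most $s$ plans has value at least $(1-1/s)\mathrm{OPT}$.*

*Proof.* Give each plan the *basic profile* $b=0$, $w=f(A)$, $u_Z=f(A)-f(A-Z)$. It is a profile by (2), and it gives $U_\gamma=\gamma\,\mathrm{val}$. Apply Lemma 1 to an optimal strategy. □

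The following limits hold already for entropy functions and cardinality constraints.

**Theorem 2.** *(a) With $\tau$ failures, strategies with $s$ plans cannot guarantee a ratio above $(1-\tau/s)^+$ on all instances. Thus Theorem 1 is tight, and the ratio $1-1/e$ requires $s\ge e\tau$.*

*(b) With one failure, no polynomial-time algorithm guarantees a constant ratio above $1-1/e$, with any number of plans, unless P = NP.*

*Proof.* (a) Let the readings be independent fair bits, so that $f(A)=|A|$, and let $k=1$. The uniform strategy has value $1-\tau/n$. Against $s$ plans, disabling the $\tau$ most probable sensors leaves at most $(1-\tau/s)^+$. Let $n\to\infty$.

(b) Maximum $k$-coverage is NP-hard to approximate within any constant above $1-1/e$ [3]. A coverage function is an entropy function, with one independent bit per item. Take an instance $f_0$ with optimum $M$, fix $\zeta\in(0,1)$, and add a sensor $z_0$ covering $\lceil f_0(V)/\zeta\rceil$ new items.

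Playing $\{z_0\}$ with probability $\zeta$ and an optimal cover otherwise shows that $\mathrm{OPT}\ge(1-\zeta)M$. Considering the failure of $z_0$, any strategy of ratio $\beta$ contains a plan with $f_0(A-z_0)\ge\beta(1-\zeta)M$. Choose $\zeta$ small. □

## III. The PRS algorithm

The Pruned Robust Sampling algorithm, PRS, first builds a long schedule and then applies Lemma 1. The first stage calls an oracle that answers a distribution $q$ on $\mathcal F$ with a plan and a payoff vector $P\in\mathbb R_{\ge0}^{\mathcal F}$. It combines quadratic regularization, as in online gradient descent [4], with the variable step sizes of Garg and Könemann [5].

**Algorithm 1** Schedule(Oracle, $R$)

```
C_Z ← 0 for all Z ∈ F
for t = 1, ..., R² do
    q ← the distribution on F minimizing q·C + (R/2)‖q‖²
    P^t ← Oracle(q)
    σ_t ← 1 / max{P^t_Z : q_Z > 0}
    C_Z ← C_Z + min(1, σ_t P^t_Z) for all Z ∈ F
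return x_t = σ_t / (σ_1 + ... + σ_{R²}),  t = 1, ..., R²
```

Call $P$ *narrow* if $\sum_Z(v-P_Z)\le v$ for some $v\ge\max_ZP_Z$. For any profile and any $\gamma\ge0$, the vector $P_Z=b+\gamma(w-u_Z)$ is narrow, with $v=b+\gamma w$.

**Lemma 2.** *Let $R\ge2$ be an integer, and suppose that every answer satisfies $q\cdot P\ge\rho>0$. Then $\min_Z\sum_tx_tP^t_Z\ge(1-m^2/R)\rho$. If all answers are narrow, this minimum is at least $(1-2/R)\rho$.*

*Proof.* The minimizer has the form $q_Z=(\lambda-C_Z)^+/R$, and $q\le1$ gives $\lambda\le\min C+R$. Call $Z$ *active* if $q_Z>0$. Then

$$C_Z<\min C+R\quad\text{for every active }Z.\tag{3}$$

Let $\kappa^t_Z=(1-\sigma_tP^t_Z)^+$ be the *shortfall* of $Z$, so that round $t$ adds $\mathbf 1-\kappa^t$ to $C$. No active coordinate is truncated, so $q\cdot(\mathbf 1-\kappa^t)\ge\sigma_t\rho$. In each round some active event has shortfall zero.

Let $\Psi(C)=\min_q\big(q\cdot C+\frac R2\|q\|^2\big)$. By strong convexity, replacing the minimizer $q$ by $q'$ raises the objective by at least $\frac R2\|q'-q\|^2$. Therefore

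$$\Psi(C+\mathbf 1-\kappa^t)-\Psi(C)\ge\sigma_t\rho+\min_{q'}\Big(\tfrac R2\|q'-q\|^2-(q'-q)\cdot\kappa^t\Big)\ge\sigma_t\rho-\frac{\|\kappa^t\|^2}{2R}.$$

Let $c$ be the final value of $\min C$, and let $\Sigma=\sum_t\sigma_t$. Since $\Psi(0)\ge0$ and $\Psi(C)\le\min C+R/2$,

$$\rho\Sigma\le c+\frac R2+\frac1{2R}\sum_t\|\kappa^t\|^2.\tag{4}$$

The minimum in the statement is at least $c/\Sigma$.

*General answers.* Here $\|\kappa^t\|^2\le m$, so $\rho\Sigma\le c+mR$. By (3), a given event is active with shortfall zero at most $c+R+1$ times. Thus $R^2\le m(c+R+1)\le m(c+mR)$, and

$$c/\Sigma\ge\rho\Big(1-\frac{mR}{c+mR}\Big)\ge\rho(1-m^2/R).$$

*Narrow answers.* We have $\sigma_tv\ge1$ and $\kappa^t_Z=\big(\sigma_t(v-P^t_Z)-(\sigma_tv-1)\big)^+$. If any shortfall is positive, their sum is at most $\sigma_tv-(\sigma_tv-1)=1$. Hence $\|\kappa^t\|_1\le1$, and (4) gives $\rho\Sigma\le c+R$.

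The shortfalls of all events over all rounds total at most $R^2$. Suppose that an event $Z$ has accumulated shortfall at least $(R^2+R)/2$. Then $C_{Z'}\ge C_Z+R$ for every other event $Z'$. By (3), $Z$ is the only active event, so its next shortfall is zero. No event therefore accumulates more than $(R^2+R)/2+1$, and $c\ge(R^2-R-2)/2$. It follows that $R/(c+R)\le2/R$, and $c/\Sigma\ge\rho(1-2/R)$. □

### A. The Oracle

In this subsection $g=g_q$. For a plan $A$ let $d_z=g(A)-g(A-z)$. Let $D_s(A)$ be the sum of the $s$ largest $d_z$, padding with zeros if necessary. By (2) applied to $g$, we have $D_s(A)\le g(A)$.

**Lemma 3.** *In the single-failure game, for every $q$, every $s\ge2$ and every plan $A$, one can compute a profile of $A$ with*

$$\sum_zq_z\Big(b+\big(1-\tfrac1s\big)(w-u_z)\Big)\ge g(A)-\frac{D_s(A)}s.\tag{5}$$

*Proof.* Let $\theta$ be the $s$-th largest $d_z$, and let $\ell_z=f(A)-f(A-z)$. Set

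$$u_z=(\ell_z-\theta)^+,\qquad w=\sum_zu_z,\qquad b=f(A)-\theta-w.$$

Then $b+w-u_z=f(A)-\max(\theta,\ell_z)\le f(A-z)$. If $w>0$, then $\theta+w\le\sum_z\ell_z\le f(A)$ by (2). If $w=0$, then $\theta\le g(A)\le f(A)$. So $b\ge0$ in both cases, and we have a profile.

Since $g(A)=f(A)-\sum_zq_z\ell_z$, the left side of (5) equals

$$g(A)-\theta+\sum_z\Big[q_z\min(\ell_z,\theta)-\frac{(1-q_z)u_z}s\Big].$$

If $\ell_z\le\theta$, the bracket is nonnegative. Suppose that $\ell_z>\theta$. Submodularity gives

$$d_z=\sum_{y\ne z}q_y\big(f(A-y)-f(A-y-z)\big)\ge(1-q_z)\ell_z.$$

Hence $(1-q_z)u_z\le d_z-\theta+q_z\theta$, and the bracket is at least $-(d_z-\theta)^+/s$. Finally, $\theta+\frac1s\sum_z(d_z-\theta)^+=D_s(A)/s$. □

It remains to find a plan for which the right side of (5) is large. A *base algorithm of ratio $\alpha\in(0,1]$* receives a monotone submodular $g$, a plan $S$ and a set $E\subseteq V-S$. It returns a plan $A$ with $S\subseteq A\subseteq S\cup E$ whose gain $g(A)-g(S)$ is at least $\alpha$ times the best possible. The ratio $1-1/e$ is available in polynomial time in three standard cases:

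- for a cardinality constraint, by the greedy algorithm [6];
- for a cost (knapsack) constraint, by the deterministic algorithm of [7];
- for a matroid constraint, in expectation, by [8].

We use the partial enumeration technique of [7], [9].

**Function 2** Candidates($g$, $r$)

```
list every plan with at most r sensors
for every ordered plan S = (a_1, ..., a_r) do
    E ← {v ∉ S : g(v | S) ≤ g(a_r | S − a_r)}
    list the output of the base algorithm on (g, S, E), with prefix S
```

**Lemma 4.** *Let $G=\max_{A\in\mathcal P}g(A)$. Either some plan with at most $r$ sensors has value $G$, or some listed plan $A$ with prefix $S$ satisfies*

$$g(A)\ge\alpha G+(1-\alpha)g(S),\qquad g(S)\ge rG/k,\qquad D_r(A)\le g(S),$$

*and $g(v\mid S)\le g(S)/r$ for all $v\in A-S$.*

*Proof.* Suppose that an optimal plan $O$ has more than $r$ sensors. Order $O$ greedily, with marginal gains $\delta_1\ge\delta_2\ge\cdots$, and let $S$ be its first $r$ sensors. Then $g(S)\ge rG/k$ and $O-S\subseteq E$. The base algorithm thus gives $g(A)-g(S)\ge\alpha(G-g(S))$.

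By submodularity, $d_{a_i}\le\delta_i$ for $i\le r$. For $v\in A-S$ we have $d_v\le g(v\mid S)\le\delta_r\le g(S)/r$. Hence $D_r(A)\le\delta_1+\dots+\delta_r=g(S)$. □

### B. PRS: Scheduling Followed by Pruning

**Algorithm 3** PRS($s$, $R$)

```
Oracle(q):
    A ← the plan in Candidates(g_q, s) maximizing g_q(A) − D_s(A)/s
    (b, w, u) ← the profile of A given by Lemma 3
    return P_z = b + (1 − 1/s)(w − u_z),  z ∈ V
x ← Schedule(Oracle, R)
return x pruned to s plans by Lemma 1
```

**Theorem 3 (main theorem).** *Consider the single-failure game.*

*(a) Under a cardinality or cost constraint, PRS$(3,60k)$ is deterministic, runs in polynomial time, and returns at most three plans with*

$$\mathrm{val}(x)\ge(1-1/e)\,\mathrm{OPT}.$$

*For a cardinality constraint the time is $O(k^3n^4)$. Under a matroid constraint, the same support and value are obtained in randomized polynomial time with high probability.*

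*(b) For any plan family with a base algorithm of ratio $\alpha$, and any integers $s,R\ge2$, PRS$(s,R)$ makes at most $R^2n^s$ calls to that algorithm. It returns a strategy with at most $s$ plans and value at least*

$$(1-2/R)\min\{\alpha,\,1-1/s\}\,\mathrm{OPT}.$$

*If $\eta=1-1/s-\alpha$ is positive and $R\ge2k/\eta$, the value is at least $\alpha\,\mathrm{OPT}$.*

*Proof.* We start with (b). Apply Lemma 4 with $r=s$. In its first case, some candidate has

$$g(A)-D_s(A)/s\ge(1-1/s)G=(\alpha+\eta)G.$$

In its second case, some candidate has

$$g(A)-D_s(A)/s\ge\alpha G+\eta\,g(S),\qquad G/k\le g(S)\le G.$$

Put $\beta=\alpha+\eta/k$ if $\eta>0$, and $\beta=1-1/s$ otherwise. In both cases, Lemma 3 and (1) show that the oracle returns a narrow vector with $q\cdot P\ge\beta\,\mathrm{OPT}$.

By Lemma 2, the long schedule has $U_{1-1/s}\ge(1-2/R)\beta\,\mathrm{OPT}$. By Lemma 1, the value of the pruned strategy obeys the same bound. The first claim follows from $\beta\ge\min\{\alpha,1-1/s\}$. If $\eta>0$ and $R\ge2k/\eta$, then $(1-2/R)\beta\ge\beta-2/R\ge\alpha$.

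For (a), take $s=3$ and $\alpha=1-1/e$, so that $\eta=1/e-1/3>1/30$. With a cardinality constraint there are $O(k^2n^3)$ greedy runs, each of cost $O(kn)$.

For a matroid, let $\zeta=1/(60k)$. The ratio obtained by one run of [8] is at most $1$ and has mean at least $1-1/e$. It is therefore at least $1-1/e-\zeta$ with probability at least $\zeta$. Taking the best of polynomially many runs gives this ratio in all calls with high probability. Then $\beta\ge1-1/e+\zeta$, and $R=120k$ suffices. □

By Theorem 2, neither the number three nor the constant $1-1/e$ can be improved in general, the latter unless P = NP. Omitting the enumeration gives a much faster algorithm.

**Theorem 4.** *Assume a cardinality constraint $k$ and pairwise disjoint failure events, and let $0<\epsilon<1$. In time $O(kn\epsilon^{-2})+k\,\mathrm{poly}(1/\epsilon)$, one can deterministically find a strategy with at most $\lceil2/\epsilon\rceil$ plans and value at least $(1-1/e-\epsilon)\mathrm{OPT}$. In the single-failure game with $k\ge4/\epsilon$, the same holds with at most three plans.*

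*Proof.* Take $R=\lceil4/\epsilon\rceil$, and let the oracle use the greedy plan $A$ for $g=g_q$.

For the first claim, take $s=\lceil2/\epsilon\rceil$ and the basic profile of $A$. Then

$$q\cdot P=(1-1/s)g(A)\ge(1-1/e-\epsilon/2)\mathrm{OPT}.$$

For the second claim, take $s=3$ and the profile of Lemma 3. Let $S$ be the first three greedy sensors, let $G=\max_{\mathcal P}g$, and let $\beta=e^{3/k-1}$. Greedy gains are nonincreasing, so $D_3(A)\le g(S)$. Each greedy step multiplies the gap to $G$ by at most $1-1/k$ [6], so $g(A)\ge(1-\beta)G+\beta g(S)$. We have $\beta>1/3$, and convexity of the exponential gives $\beta\le1/e+2/k$. By (5), again $q\cdot P\ge(1-1/e-\epsilon/2)\mathrm{OPT}$.

In both cases Lemmas 2 and 1 give the stated value. There are $O(\epsilon^{-2})$ rounds, each taking time $O(kn)$, since $q$ is a Euclidean projection onto the simplex and can be found in linear time. At most $kR^2$ events meet the generated plans, and all other events give the same constraint. Pruning thus takes time $k\,\mathrm{poly}(1/\epsilon)$. □

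## IV. Several simultaneous failures

With $\tau\ge2$ failures, the events overlap and (2) no longer holds. The number of plans can still be bounded in terms of $\tau$ alone.

A *general profile* of a plan $A$ is a pair $(b,W)$, where $b\ge0$, $W$ is monotone and submodular with $W(\emptyset)=0$, and

$$b+W(V-Z)\le f(A-Z)\quad\text{whenever }|Z|=\tau.$$

For nonnegative weights $x$ on a list of general profiles, write

$$b_x=\sum_ix_ib_i,\qquad F_x=\sum_ix_iW_i,\qquad\phi_x=\min_{|Z|=\tau}F_x(V-Z).$$

When $x$ is a distribution, $\mathrm{val}(x)\ge b_x+\phi_x$.

We use a theorem of Fujishige [10]. For every monotone submodular $F$ with $F(\emptyset)=0$, there is a vector $\pi\in\mathbb R^V_{\ge0}$ such that $\pi(X):=\sum_{v\in X}\pi_v\le F(X)$ for all $X$, with equality on every set $\{v:\pi_v\le c\}$. This vector, the lexicographically optimal base, is computed by polynomially many submodular minimizations. Each takes strongly polynomial time [11].

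**Lemma 5.** *For every distribution $x$ and every $0<\epsilon<1/4$, there is a distribution $x'$ on $O(\tau\epsilon^{-3}\log(\tau/\epsilon))$ of the same general profiles with*

$$b_{x'}+\phi_{x'}\ge b_x+(1-4\epsilon)\phi_x.$$

*It can be found deterministically in time polynomial in $n$, $m$, $2^{\tau/\epsilon}$ and the length of the list.*

*Proof.* Write $F=F_x$ and $\phi=\phi_x$. If $\phi=0$, choose the profile with the largest $b_i$. Otherwise let $\pi$ be the vector above, let $\mu=\epsilon\phi/(3\tau)$, and let $L_j=\{v:\pi_v\le2^j\mu\}$ for $j\ge0$.

*Blocks.* Make each sensor outside $L_0$ a block. Cut $L_0$ into blocks of $\pi$-weight in $(\mu,2\mu]$ and a remainder of weight at most $\mu$. A block has *level* $j\ge1$ if its weight lies in $(2^{j-1}\mu,2^j\mu]$. For $j\ge1$, the set $L_j$ consists of the remainder and the blocks of level at most $j$.

For an event $Z$, let $X_Z$ be the union of the blocks disjoint from $Z$. Then $X_Z\cup L_0\supseteq V-Z$ and $\pi(L_0-X_Z)\le(2\tau+1)\mu\le\epsilon\phi$. By submodularity,

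$$F(X_Z)\ge F(X_Z\cup L_0)+F(X_Z\cap L_0)-F(L_0)\ge\phi-\pi(L_0-X_Z)\ge(1-\epsilon)\phi.\tag{6}$$

Let $h$ be the number of blocks. By (6), $h\ge1$. For an event $Z$ attaining $\phi$, we have $(h-\tau)\mu\le\pi(X_Z)\le\phi$. Hence $h\le\tau+3\tau/\epsilon$.

*Sampling.* Summing over the levels that occur, put

$$a_i=x_i\Big(1+\sum_j\frac{W_i(L_j)}{2^j\mu}\Big),\qquad\Lambda=\sum_ia_i=1+\sum_j\frac{\pi(L_j)}{2^j\mu}.$$

Each block contributes at most $2$ to the last sum, and the remainder contributes at most $1$. So $\Lambda\le2h+2$.

Let $K=2h/\epsilon$ and $N=\lceil4\Lambda\epsilon^{-2}\ln K\rceil$. Draw $N$ indices independently with probabilities $a_i/\Lambda$. Starting from $y=0$, let each draw of $i$ add $x_i\Lambda/(Na_i)$ to $y_i$. Then $\mathbb Ey=x$.

Let $X$ be a nonempty union of blocks. Denote its number of blocks by $\#X$, its lowest level by $j(X)$, and the union of its blocks of higher level by $X^\uparrow$. Put

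$$\xi_y(X)=F_y(X)-F_y(X^\uparrow),\qquad c_j=2^j\mu\Lambda/N.$$

For $j=j(X)$, submodularity gives $x_i\big(W_i(X)-W_i(X^\uparrow)\big)\le x_iW_i(L_j)\le2^j\mu a_i$. So $\xi_y(X)$ is a sum of $N$ independent terms in $[0,c_j]$, with mean $\xi_x(X)$. Since $e^{-\epsilon a}\le1-\epsilon(1-\epsilon)a$ for $a\in[0,1]$, every exponential in

$$\Gamma=\sum_XK^{-\#X}\exp\Big(\frac{\epsilon\,[(1-\epsilon)\xi_x(X)-\xi_y(X)]}{c_{j(X)}}\Big)$$

has mean at most $1$. Hence $\mathbb E\Gamma\le(1+1/K)^h-1\le\epsilon$.

*Accuracy.* Suppose that $\Gamma\le1$. Then every $X$ satisfies

$$\xi_y(X)\ge(1-\epsilon)\xi_x(X)-\epsilon^{-1}c_{j(X)}\,\#X\,\ln K.$$

Add these inequalities along the chain $X,X^\uparrow,X^{\uparrow\uparrow},\dots$ A block $B$ of level $l$ is counted at most once for each $j\le l$, and $\sum_{j\le l}c_j\le4\pi(B)\Lambda/N$. Thus

$$F_y(X)\ge(1-\epsilon)F(X)-\epsilon\,\pi(X)\ge(1-2\epsilon)F(X).$$

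With (6), this gives $\phi_y\ge(1-3\epsilon)\phi$. As $\phi_y$ is never negative, every outcome satisfies $\phi_y\ge(1-3\epsilon)\phi(1-\Gamma)$.

*Normalization.* Let $t=b_x+(1-4\epsilon)\phi$ and

$$Q=b_y-t\sum_iy_i+(1-3\epsilon)\phi(1-\Gamma).$$

Then $\mathbb EQ\ge3\epsilon^2\phi>0$. An outcome with $Q\ge0$ has $b_y+\phi_y\ge t\sum_iy_i$, so $x'=y/\sum_iy_i$ is as required. The method of conditional expectations finds such an outcome, because $\Gamma$ has fewer than $2^h$ terms and each term factors over the draws. □

**Theorem 5.** *For $\tau$ failures and a cardinality or cost constraint, one can deterministically find, in time $n^{O(\tau)}$, a strategy with $O(\tau\log2\tau)$ plans and value at least $(1-1/e)\mathrm{OPT}$.*

*Proof.* Given $q$, let $g=g_q$ and run Candidates$(g,20\tau)$. Give each plan $A$ listed in the first line the general profile $b=0$, $W(X)=f(A\cap X)$.

For a plan $A$ with prefix $S$, let $\mu=g(S)/(10\tau)$. Let $T$ minimize $f(T)-\mu|T|$ over the subsets of $A$, and put $Y=A-T$. Minimality gives $f(T-Z)\ge f(T)-\mu\tau$ for every event $Z$, and $f(X\mid T)\ge\mu|X|$ for every $X\subseteq Y$. Define

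$$b=(f(T)-\mu\tau)^+,\qquad W(X)=f(X\cap Y\mid T).$$

Submodularity and monotonicity give

$$f(A-Z)\ge f(T-Z)+f(Y-Z\mid T)\ge b+W(V-Z)\ge f(A-Z)-\mu\tau.\tag{7}$$

In particular, $(b,W)$ is a general profile. Among all candidates, the oracle returns the vector $P_Z=b+0.9\,W(V-Z)$ that maximizes $q\cdot P$.

The proof of Lemma 4 uses only that $g$ is monotone and submodular with $g(\emptyset)=0$, so it applies here. In its first case, $q\cdot P\ge0.9\,G$. In its second case, take the plan it provides and let $\omega=\sum_Zq_ZW(V-Z)$. Then

$$\mu(|Y|-\tau)\le\omega\le g(Y)\le g(S)+\frac{|Y|\,g(S)}{20\tau}=g(S)+\frac{\mu|Y|}2.$$

Eliminating $|Y|$ gives $\omega\le2g(S)+\mu\tau=2.1\,g(S)$. By (7),

$$b+0.9\,\omega\ge g(A)-\mu\tau-0.1\,\omega\ge(1-1/e)G+(1/e-0.31)\,g(S).$$

Now $1/e-0.31>1/20$ and $g(S)\ge20G/n$. In both cases, therefore,

$$q\cdot P\ge\Big(1-\frac1e+\frac1{4n}\Big)\mathrm{OPT}.$$

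Run Algorithm 1 with $R=4nm^2$. The general bound of Lemma 2 gives $b_x+0.9\,\phi_x\ge(1-1/e)\mathrm{OPT}$. Now apply Lemma 5 with $\epsilon=1/40$. Since $m\le n^\tau$, the total time is $n^{O(\tau)}$. □

## V. Related Works

Althöfer [12] showed that a matrix game with payoffs in $[0,1]$ and $m$ opposing actions has a strategy with support $O(\epsilon^{-2}\log m)$ and additive error $\epsilon$. ORSg [1] attains this support with a greedy oracle. Krause, Roper and Golovin [13] had used multiplicative weights with approximate best responses for adversarial sensing, and Chen et al. [14] give a general reduction of this kind. Kawase and Sumita [2] obtain the multiplicative ratio $1-1/e-\epsilon$ under matroid and knapsack constraints, with support at most $m$. The methods of [2], [13] and [14] handle arbitrary lists of monotone submodular objectives. Our bounds are independent of $m$ because all objectives arise from one function by deleting sensors.

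Orlin, Schulz and Udwani [15] and Bogunovic et al. [16] study a single plan from which sensors are removed, and compare it with the best single plan. For one failure, [15] obtains $1-1/e-\epsilon$ for large $k$ with $n^{O(1/\epsilon)}$ queries. That benchmark is at most $\mathrm{OPT}$, and can be zero when $\mathrm{OPT}$ is positive. The idea that three leading elements create enough slack to pay for one lost element, because $3>e$, appears in [15] and earlier in the knapsack algorithms [7], [9]. Lemmas 1 and 3 allow this slack to pay for shortening a mixed strategy.

Buchbinder and Feldman [17] use vertices of linear programs to keep distributions small in submodular maximization. Deleting one item at a time with a telescoping loss is familiar from matrix subset selection [18]. Lemma 1 combines these two devices with inequality (2).

The sampling by levels in Lemma 5 follows the approach of Benczúr and Karger [19] to cut sparsification. Sparsifiers for sums of submodular functions are studied in [20], [21] and [22], with sizes that depend on the ground set. For our purpose, the additional steps are the reduction to $O(\tau/\epsilon)$ blocks and the preservation of the safe part $b_x$ without loss.

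## VI. Discussion and Conclusion

Assuming P ≠ NP, the polynomial-time approximation threshold for one failure, a cardinality or cost constraint, and $s\ge2$ plans is $\min\{1-1/s,\,1-1/e\}$. Three plans attain it exactly, and additional plans do not improve the worst-case constant.

The three plans generally have unequal frequencies. The lower bound on their number uses $k=1$, so fewer plans may suffice for large cardinality budgets. The exact algorithm is slower than ORSg, and Theorem 4 is the version suited to large networks; we have evaluated neither empirically. We have not determined whether the exact ratio is attainable with constant support in time linear in $n$, or with three plans under multi-hop failures. For $\tau$ failures, our upper and lower bounds on the support differ by a factor $O(\log2\tau)$.
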